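# Exact Correlated Equilibrium in Compact Games with Exponentially Many Players of Few Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Leyton-Brown [2010] gave a polynomial-time algorithm for an exact correlated equilibrium of a compact game with polynomially many players, polynomially many actions and efficiently computable expected utilities. We show that the number of players may be exponential, provided that they fall into polynomially many types of interchangeable players. We still assume polynomially many actions, and we assume that expected utilities under product distributions, specified group by group, can be computed to $b$ bits in time polynomial in the input and $b$. Under these assumptions we compute an exact rational equilibrium deterministically, in time polynomial in the *logarithm* of the number of players. The main tool is a version of the method of conditional probabilities that treats half of a population in one step. We verify the expectation assumption for utilities that are sums of piecewise polynomials, each in a fixed number of counts with small integer weights. For $k$ types with $m_1,\dots,m_k$ actions, the equilibrium uses at most $\sum_t m_t(m_t-1)$ vectors of action counts. When each player is her own type this is one fewer than the earlier support bound, and we prove it optimal for $n\ge4$ players with $m\ge2$ actions each whenever $n(m-1)$ is even.

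## 1 Introduction

This paper concerns the computation of one exact correlated equilibrium (CE) [Aumann, 1974] of a finite game given in compact form. The equilibria are the solutions of a linear program with a variable for each pure strategy profile, and for a compact game this program is far too large to write down.

Papadimitriou and Roughgarden [2008] avoided writing it down by running the ellipsoid method on its infeasible dual, with cuts obtained from product distributions. Stein, Parrilo and Ozdaglar [2010] showed that this "Ellipsoid Against Hope" algorithm need not return an exact equilibrium. Jiang and Leyton-Brown [2010] obtained exactness by turning each product distribution into a pure profile. Their Theorem 4.5 computes, in polynomial time, a rational CE supported on at most $1+\sum_p m_p(m_p-1)$ profiles, where player $p$ has $m_p$ actions. It has two hypotheses. The *polynomial expectation property* says that expected utilities under product distributions are efficiently computable. *Polynomial type* says that the numbers of players and of actions are polynomial in the input size.

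### 1.1 What is known beyond polynomial type

Most later work addresses the bound on actions. Farina and Pipis [2024] allow exponentially many actions and compute exact equilibria against linear deviations, a weaker notion than CE. Daskalakis *et al.* [2025] compute such equilibria to high accuracy in general convex games. For CE itself, Anagnostides *et al.* [2026] proved that finding a high-accuracy equilibrium of any prescribed polynomial support is PPAD-hard in multilinear games on polytopes.

These algorithms take time at least linear in the number of players. Yet an election or a congestion game is naturally described by a few types of players, together with the size of each population in binary. Ryan, Jiang and Leyton-Brown [2010] studied pure Nash equilibria, which need not exist, in symmetric games encoded this way with a fixed number of actions. Daskalakis and Papadimitriou [2005] used symmetry to compute CE on exponentially large grids, where each player interacts with a few neighbors.

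It is well known that symmetry reduces the incentive constraints to one set per type (see, e.g., [Papadimitriou & Roughgarden, 2008; Rudov *et al.*, 2026]). This does not suffice for exactness. Stein *et al.* exhibited a symmetric game in which no rational CE is a mixture of symmetric product distributions. The cuts must therefore break the symmetry, and the oracle of Jiang and Leyton-Brown does so one player at a time. With populations in binary, a single cut takes exponential time.

### 1.2 Our results

We show that the bound on the number of players can be replaced by a bound on the number of types. For games with polynomially many types and actions, and with the grouped expectation property defined in Section 2, Theorem 4.4 computes an exact rational CE in time polynomial in the input size, even when populations are written in binary. To our knowledge no such algorithm was known. The theorem contains that of Jiang and Leyton-Brown as the case of one player per type, and it improves the dependence on the population sizes exponentially.

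The difficulty is to find a pure outcome at which a given function is at least its mean. We treat half of the undecided players of a type at once. There are exponentially many choices for how many of them take a given action. However, the other half are still randomizing, and this smooths the conditional expectation. We prove that it suffices to try a short arithmetic progression of choices, whatever the utilities are. Each step loses an exponentially small amount, and integrality removes the total loss.

There are three further results.

- Under an analogous expectation assumption, the method extends the result of Farina and Pipis, for explicitly given polytopes, to exponentially many players of few types (Theorem 4.5).
- The expectation assumption holds for utilities that are sums of piecewise polynomials, each in a fixed number of counts with small integer weights (Theorem 5.1). For these games the algorithm needs no oracle.
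- With one player per type, our support bound is $\sum_p m_p(m_p-1)$. Saving one over the bound of Germano and Lugosi [2007] and of Jiang and Leyton-Brown is easy. Theorem 6.1 shows that nothing more can be saved for $n\ge4$ players with $m\ge2$ actions and $n(m-1)$ even. The earlier lower bounds known to us are $m^2$ for two players and $n/2$ for two actions [Babichenko *et al.*, 2013]. For approximate CE of two-player games, see Soleymani *et al.* [2026].

Section 2 fixes notation, and Section 3 adapts the Ellipsoid Against Hope framework to types. Section 4 gives the algorithm. Section 5 treats piecewise polynomial utilities, Section 6 proves the support lower bound, and Section 7 concludes.

## 2 Preliminaries

There are $k$ *types*. Type $t$ consists of $n_t\ge1$ players with a common set of $m_t$ actions. Put
$$n=\sum_t n_t,\qquad K=\sum_t m_t,\qquad N=\sum_t m_t(m_t-1),$$
and assume $N\ge1$. A *configuration* is a vector $c\in\mathbb Z_{\ge0}^K$ with $\sum_i c_{ti}=n_t$ for all $t$. It records how many players of each type take each action. Let $e_{ti}$ denote a unit vector.

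A player of type $t$ who plays $i$ receives utility $u_{ti}(d)$, where $d$ is the vector of counts of the other $n-1$ players. Utilities are integers of absolute value at most a known bound $u\ge1$. Every finite game with integer utilities has this form, with one player per type, and its configurations are then its pure profiles.

A *grouped product distribution* is a list of groups $(t,r,x)$. Such a group consists of $r$ players of type $t$, with $r$ in binary, who each use the rational mixed strategy $x$. All players randomize independently. We make two assumptions about the representation.

- *Few types:* the quantities $K$, $\log n$ and $\log u$ are polynomially bounded in the size of the representation, and the numbers $n_t$ and $m_t$ are given.
- *Grouped expectation property:* given $t$, $i$, a grouped product distribution of the other players and an integer $b$, we can compute $E[u_{ti}(d)]$ to within $2^{-b}$ in time polynomial in $b$, the size of the representation and the encoding length of the list.

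Polynomial type and the polynomial expectation property imply both, with one player per type. We ask only for approximate expectations because exact ones can have exponentially many digits. Utilities at pure outcomes are obtained exactly by taking $b=2$ and rounding.

A mediator implements a distribution $\alpha$ over configurations as follows. She draws $c$ from $\alpha$. For each type $t$ she forms the sorted sequence with $c_{ti}$ copies of each action $i$, applies a uniformly random cyclic shift, and recommends the $p$th entry to the $p$th player. The sequence need not be written out: any one recommendation is computable in polynomial time from $c$, the shift and $p$.

Given $c$, each player of type $t$ is told $i$ with probability $c_{ti}/n_t$, and the others then have counts $c-e_{ti}$. Define a matrix $U$ with $N$ rows, indexed by the triples $(t,i,j)$ with $i\ne j$, by
$$U_{(t,i,j),c}=c_{ti}\,\big[u_{ti}(c-e_{ti})-u_{tj}(c-e_{ti})\big],$$
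where the entry is $0$ if $c_{ti}=0$. Its entries are integers of absolute value at most $B=2nu$. We write $U_c$ for column $c$.

**Definition 2.1.** *A distribution $\alpha$ over configurations is a* correlated equilibrium *if $U\alpha\ge0$.*

A player of type $t$ who plays $j$ whenever she is told $i$ loses $(U\alpha)_{(t,i,j)}/n_t$ in expectation. So the definition says precisely that the mediator's distribution over pure profiles is a CE of the $n$-player game in the usual sense.

## 3 The Ellipsoid Against Hope Framework

We collect three ingredients of the earlier algorithms, stated for types. The algorithms work with the system
$$U^Ty\le-\mathbf 1,\qquad y\ge0. \tag{D}$$
The first lemma shows that (D) is infeasible.

**Lemma 3.1** (after [Hart & Schmeidler, 1989; Papadimitriou & Roughgarden, 2008]). *Given a rational $y\ge0$, one can compute in polynomial time rational mixed strategies $x^1,\dots,x^k$ such that $E[y^TU_c]=0$ when every player of each type $t$ independently uses $x^t$.*

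*Proof.* By linear programming, find a stationary distribution $x^t$ of the continuous-time Markov chain with rates $y_{tij}$. Thus $x^t_i\sum_{j\ne i}y_{tij}=\sum_{j\ne i}x^t_jy_{tji}$ for all $i$. Let $v_{ti}$ be the expected utility of action $i$ to a player of type $t$. By independence, $E[U_{(t,i,j),c}]=n_tx^t_i(v_{ti}-v_{tj})$. Stationarity makes the coefficient of each $v_{ti}$ in $E[y^TU_c]$ zero. □

**Lemma 3.2.** *Under the assumptions of Section 2, each entry of $E[U_c]$ under a grouped product distribution can be computed to within $2^{-b}$ in time polynomial in $b$ and the input.*

*Proof.* Entry $(t,i,j)$ is the sum, over nonempty groups $(t,r,x)$ of type $t$, of $r\,x_i\,E[u_{ti}(d)-u_{tj}(d)]$. Here $d$ is drawn from the same distribution with one player removed from that group. It suffices to compute each expected utility to within $2^{-b}/(2n)$. □

**Lemma 3.3** ([Grötschel *et al.*, 1988], Theorem 6.4.1). *There is a deterministic algorithm with the following guarantee. It is given $N$, $\varphi$ and a separation oracle for a polyhedron in $\mathbb R^N$ defined by inequalities of encoding length at most $\varphi$. The oracle either confirms that a rational point is feasible or returns a violated defining inequality. The algorithm finds a feasible point or correctly reports that there is none, in time polynomial in $N$ and $\varphi$.*

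If this algorithm reports infeasibility, then the inequalities returned by the oracle are already infeasible by themselves, because the same run is a valid run on the polyhedron they define.

## 4 Our Algorithm

To apply Lemma 3.3 to (D), we must turn the product distribution of Lemma 3.1 into a configuration $c$ with $y^TU_c\ge0$, without visiting each player.

### 4.1 The Halving Separation Oracle

We begin with one step of the rounding. For integers $h,\ell\ge1$ and a rational $\beta\in(0,1)$, put
$$\sigma^2=h\beta(1-\beta),\qquad q=\max\{1,\lfloor\sigma/\ell\rfloor\},$$
$$Z(h,\beta,\ell)=\{w\in q\mathbb Z:\ 0\le w\le h,\ |w-h\beta|\le4\ell^2q\}.$$
This set has at most $8\ell^2+1$ elements and can be listed using exact arithmetic. The next lemma is a binomial analogue of the smoothing and convolution properties of discrete Gaussians [Micciancio & Regev, 2007; Peikert, 2010]. Its proof uses von Neumann's device of obtaining fair coins from pairs of biased ones.

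**Lemma 4.1.** *Let $X\sim\mathrm{Bin}(h,\beta)$ and $Y\sim\mathrm{Bin}(h',\beta)$ be independent, with $h'\ge h\ge1$. Let $0<\epsilon<1$ and $\ell^2\ge\ln(6h/\epsilon)$. For every function $G:\{0,\dots,h+h'\}\to[-1,1]$, some $w\in Z(h,\beta,\ell)$ satisfies*
$$E[G(w+Y)]\ \ge\ E[G(X+Y)]-\epsilon.$$

*Proof.* Write $Z=Z(h,\beta,\ell)$, $g(w)=E[G(w+Y)]$ and $a_w=q\Pr[X=w]$. We first prove that
$$\Big|\sum_{w\in Z}a_wg(w)-E[G(X+Y)]\Big|\le\epsilon/2. \tag{1}$$

Let $\omega=e^{2\pi\mathrm i/q}$. The sum $\sum_{j=0}^{q-1}\omega^{jX}$ is $q$ if $q$ divides $X$, and $0$ otherwise. Hence
$$\sum_{w\in q\mathbb Z\cap[0,h]}a_wg(w)-E[G(X+Y)]=\sum_{j=1}^{q-1}E\big[\omega^{jX}G(X+Y)\big]. \tag{2}$$
The right side is zero if $q=1$. Suppose $q\ge2$, so that $q\le\sigma/\ell$.

Write $X=\sum_{s\le h}X_s$ and $Y=\sum_{s\le h'}Y_s$ as sums of independent Bernoulli variables. Condition on the sums $X_s+Y_s$ for $s\le h$ and on $Y_s$ for $s>h$. This fixes $X+Y$. Let $H$ be the number of pairs with $X_s+Y_s=1$. In these pairs the $X_s$ are conditionally independent fair coins, and in all other pairs $X_s$ is determined. So the conditional expectation of $\omega^{jX}$ has modulus $\rho_j^H$, where
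$$\rho_j=\Big|\frac{1+\omega^j}2\Big|=\cos\frac{\pi j'}q\le1-\frac{2j'^2}{q^2},\qquad j'=\min\{j,q-j\}.$$
Since $H\sim\mathrm{Bin}(h,2\beta(1-\beta))$ and $|G|\le1$, the $j$th term of (2) has modulus at most
$$E[\rho_j^H]=\big(1-2\beta(1-\beta)(1-\rho_j)\big)^h\le e^{-4\sigma^2j'^2/q^2}\le e^{-4\ell^2j'^2}.$$
Therefore (2) has modulus at most $2\sum_{j\ge1}e^{-4\ell^2j^2}\le e^{-\ell^2}$.

Next we drop the multiples of $q$ that lie outside $Z$. For every value of $q$ we have $\sigma<2\ell q$. With $\tau=4\ell^2q$, Bernstein's inequality gives
$$\Pr[|X-h\beta|>\tau]\le2\exp\Big(-\frac{\tau^2}{2\sigma^2+2\tau/3}\Big)\le2\exp\Big(-\frac{16\ell^4q^2}{11\ell^2q^2}\Big)\le2e^{-\ell^2}.$$
As $q\le h$, the dropped terms contribute at most $2he^{-\ell^2}$. The total error is at most $3he^{-\ell^2}\le\epsilon/2$, which proves (1).

Applying (1) to the constant function $1$ gives $|\sum_{w\in Z}a_w-1|\le\epsilon/2$. In particular $Z$ is nonempty. Let $g^*=\max_{w\in Z}g(w)$, which lies in $[-1,1]$. Then
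$$E[G(X+Y)]-\epsilon/2\ \le\ g^*\sum_{w\in Z}a_w\ \le\ g^*+\epsilon/2. \qquad\square$$

The lemma assumes no continuity of $G$, and the candidate set does not depend on $G$. Algorithm 1 uses it within the method of conditional probabilities [Erdős & Selfridge, 1973].

---

**Algorithm 1** Rounds mixed strategies $x^1,\dots,x^k$ to a configuration, losing at most $\delta$ in a function $f$.

1. Set $T=K(\lceil\log_2n\rceil+1)$ and $\epsilon=\delta/(3T)$. Let $\ell$ be the least positive integer with $2^{\ell^2}\ge6n/\epsilon$. Start with the groups $(t,n_t,x^t)$.

2. While some nonempty group $(t,r,x)$ uses a strategy that is not pure:

   (a) Pick an action $i$ with $\beta=x_i\in(0,1)$, and let $x'$ be $x$ conditioned on not playing $i$. Open two empty groups of type $t$, one playing $i$ and one playing $x'$.

   (b) If $r=1$, set $h=1$ and $Z=\{0,1\}$. Otherwise set $h=\lfloor r/2\rfloor$ and $Z=Z(h,\beta,\ell)$.

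   (c) For $w\in Z$, *move $w$* takes $h$ players out of the group, and adds $w$ of them to the group playing $i$ and $h-w$ to the group playing $x'$. Estimate to within $\epsilon$ the expectation of $f$ after each move, and make a move with the largest estimate.

   (d) Replace $r$ by $r-h$. If $r>0$, return to (b). Otherwise delete all empty groups.

3. Output the configuration formed by the groups, all of which are now pure.

---

**Lemma 4.2.** *Let $f$ map configurations to $[-1,1]$, and let $\delta\in(0,1)$ be rational. Algorithm 1 returns $c$ with $f(c)\ge E[f]-\delta$, where the expectation is taken with each player of type $t$ independently using $x^t$. It requests $O(K\log(2n)\log(2nK/\delta))$ estimates. The lengths of the requests and the remaining work are polynomial in $K$, $\log n$ and the encoding lengths of $\delta$ and the $x^t$.*

*Proof.* Consider one execution of Step 2(c). For $0\le v\le r$, let $G(v)$ be the expectation of $f$ when the $r$ players of the group are replaced by $v$ players using $i$ and $r-v$ players using $x'$, with all other players unchanged.

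A player can implement $x$ by tossing a coin of bias $\beta$, playing $i$ on heads and $x'$ on tails. Since $f$ depends only on counts, its conditional expectation given the tosses depends only on the number of heads. So the current expectation of $f$ is $E[G(X+Y)]$, for independent $X\sim\mathrm{Bin}(h,\beta)$ and $Y\sim\mathrm{Bin}(r-h,\beta)$. The expectation after move $w$ is $E[G(w+Y)]$.

If $r\ge2$ then $r-h\ge h$, and Lemma 4.1 provides a move that loses at most $\epsilon$. If $r=1$, the current expectation is an average over the two moves, so one of them loses nothing. Choosing by estimates costs at most a further $2\epsilon$.

A move replaces $r\ge2$ by $\lceil r/2\rceil$, so a group is emptied in at most $\lceil\log_2n\rceil+1$ moves. After that, the type has at most one group that is not pure, and its strategy $x'$ has smaller support than $x$. There are thus at most $T$ moves, and the total loss is at most $3\epsilon T=\delta$.

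Each move requests at most $8\ell^2+1=O(\log(2nK/\delta))$ estimates. There are always $O(K)$ groups, and each uses some $x^t$ conditioned on a subset of the actions. This gives the bounds on lengths and work. □

**Corollary 4.3.** *Under the assumptions of Section 2, given a rational $y\ge0$, one can find in polynomial time a configuration $c$ with $y^TU_c\ge0$.*

*Proof.* If $y=0$, any configuration will do. Otherwise scale $y$ to be integral, and put
$$f(c)=\frac{y^TU_c}{B\|y\|_1},\qquad \delta=\frac1{2B\|y\|_1}.$$
Run Algorithm 1 on the strategies of Lemma 3.1, using Lemma 3.2 for the estimates. The result satisfies $y^TU_c\ge-1/2$. Since $y^TU_c$ is an integer, it is nonnegative. □

We call this procedure the Halving Separation Oracle. Although it uses approximate expectations, the column $U_c$ is computed exactly, so each cut is an actual constraint of (D).

### 4.2 Computing an Exact Equilibrium

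The outer loop follows Jiang and Leyton-Brown. In the last step we maximize the smallest slack, so that the classical bound on basic solutions of matrix games [Shapley & Snow, 1950] applies.

---

**Algorithm 2** Computes an exact rational CE.

1. Run the algorithm of Lemma 3.3 on (D). If a query $y$ has a negative entry, return the corresponding sign constraint. Otherwise return $U_c^Ty\le-1$, with $c$ given by Corollary 4.3.

2. Let $U'$ consist of the columns $U_{c^{(1)}},\dots,U_{c^{(L)}}$ that were returned.

3. Find an optimal vertex $(\alpha,v)$ of
$$\max v\quad\text{subject to}\quad U'\alpha\ge v\mathbf 1,\quad \mathbf 1^T\alpha=1,\quad\alpha\ge0. \tag{3}$$

4. Output the configurations of positive weight, with their weights.

---

**Theorem 4.4.** *For a representation with few types and the grouped expectation property, Algorithm 2 computes an exact rational CE supported on at most $\sum_t m_t(m_t-1)$ configurations. It is deterministic and runs in time polynomial in the size of the representation, with the populations $n_t$ written in binary.*

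*Proof.* The constraints of (D) have encoding length $O(N\log B)$, which is polynomial. By Lemma 3.3, Step 1 makes polynomially many queries of polynomial length, and by Corollary 4.3 each is answered in polynomial time. So (3) has polynomial size, and a rational optimal vertex can be found in polynomial time. Such a vertex exists because $\alpha$ ranges over a simplex and $v$ is bounded above.

Since (D) is infeasible, Step 1 reports infeasibility. Hence the system $(U')^Ty\le-\mathbf 1$, $y\ge0$ is infeasible, and in particular $L\ge1$. If the value of (3) were negative, the minimax theorem would give a probability vector $y$ with every entry of $(U')^Ty$ negative. A multiple of $y$ would then solve that system. Thus $v\ge0$, so $U'\alpha\ge0$ and the output is a CE.

Finally, (3) has $L+1$ variables, so at least $L+1$ constraints are tight at a vertex. Only $N+1$ of its constraints are not sign constraints. At least $L-N$ entries of $\alpha$ therefore vanish, and the support has size at most $N$. □

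### 4.3 Polyhedral Games

The oracle also works when there are exponentially many actions, if deviations are restricted as in Farina and Pipis [2024].

Suppose that the actions of type $t$ are the vertices of a rational polytope $P_t$. A player of type $t$ who chooses $a$ receives $a^Tg_t(d)$, where $g_t(d)$ is an integer vector with entries bounded by $u$ in absolute value. Let $\Phi_t$ be a rational polytope of affine maps from $P_t$ to itself that contains the identity. Configurations and mixed strategies are listed by their supports. A distribution over configurations is a *$\Phi$-equilibrium* if no player of any type $t$ gains in expectation by applying a map in $\Phi_t$ to her recommendation.

**Theorem 4.5.** *Suppose that the input lists the inequalities defining each $P_t$ and $\Phi_t$, and gives $u$ and the $n_t$ in binary. Suppose also that the entries of $E[g_t(d)]$ can be approximated as in the grouped expectation property. Then an exact rational $\Phi$-equilibrium can be computed in polynomial time.*

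*Proof.* For $\phi\in\Phi=\prod_t\Phi_t$, put
$$R_c(\phi)=\sum_t\sum_{a:\,c_{ta}>0} c_{ta}\,(a-\phi_t(a))^Tg_t(c-e_{ta}).$$
Consider only configurations that use at most $\dim P_t+1$ vertices for each type $t$. For these, $R_c$ is an affine function of $\phi$ of polynomial encoding length. For any nonempty set $C$ of them, $\min_{\phi\in\Phi}\max_{c\in C}R_c(\phi)$ is the value of a linear program. By Cramer's rule, its encoding length has a polynomial bound independent of $C$. So we can fix $\eta=2^{-\mathrm{poly}}$ such that this value is nonnegative whenever it exceeds $-\eta$.

Apply Lemma 3.3 to $\{\phi\in\Phi:R_c(\phi)\le-\eta\text{ for all such }c\}$. A query outside $\Phi$ is answered by an inequality of $\Phi$. For a query $\phi\in\Phi$, each $\phi_t$ has a fixed point in $P_t$. Find one by linear programming, and write it as the mean of a mixed strategy $x^t$ on at most $\dim P_t+1$ vertices. By independence, $E[R_c(\phi)]=0$ under these strategies.

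Now apply Lemma 4.2 to these vertices and to the function $c\mapsto R_c(\phi)$, scaled into $[-1,1]$, with estimates obtained as in Lemma 3.2. In polynomial time it gives $c$ with $R_c(\phi)\ge-\eta/2$, and hence a violated constraint.

The run therefore reports infeasibility, and the set $C$ of returned configurations has nonnegative value. By the minimax theorem and linear programming, we obtain a rational distribution $\alpha$ on $C$ with $\sum_c\alpha_cR_c(\phi)\ge0$ for all $\phi\in\Phi$. Taking all components of $\phi$ but one to be the identity gives the equilibrium condition for each type. □

## 5 Games with Piecewise Polynomial Utilities

The usual dynamic programs for expected utility take time polynomial in $n$, so the grouped expectation property needs its own proof.

Fix a constant $\nu$. A *piecewise polynomial representation of arity $\nu$* lists the types, their actions and their populations in binary. It gives each $u_{ti}(d)$ as an explicit sum of terms
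$$g(Ad)\cdot\mathbf 1[Ad\in P].$$
Here $A$ is a $\nu\times K$ integer matrix with entries in unary, $P\subseteq\mathbb R^\nu$ is a polyhedron given by rational inequalities, and $g$ is an integer polynomial whose degree is given in unary. All three may vary from term to term, and the numbers of types and actions are unrestricted. Examples include:

- congestion games with explicitly listed strategies, unary weights and type-specific piecewise polynomial costs;
- action-graph games of bounded in-degree with piecewise polynomial utilities;
- plurality elections with a fixed number of candidates and type-specific voting costs.

**Theorem 5.1.** *For each fixed $\nu$, piecewise polynomial representations of arity $\nu$ have few types and the grouped expectation property. An exact rational CE of such a game can therefore be computed in polynomial time.*

We use one known result. In fixed dimension, the sum of a rational polynomial over the integer points of a rational polytope can be computed exactly, in time polynomial in the input length and the degree ([Barvinok, 2006]; see [De Loera *et al.*, 2006], Lemma 3.1 and the proof of Lemma 3.3). The idea of approximating a sum of independent vectors by a sparse Fourier series comes from Diakonikolas, Kane and Stewart [2016].

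*Proof.* Consider one term, and let $w\ge1$ bound the absolute values of the entries of $A$. We may intersect $P$ with $[-nw,nw]^\nu$, and then $\log(1+|g|)$ is polynomially bounded on $P$. This gives the bound on $\log u$.

Under a grouped product distribution, $X=Ad$ is a sum of independent vectors $X_p$, each taking values among the columns of $A$. We approximate the law of $X$ to within $4\cdot2^{-b}$ in $\ell_1$ by a function against which $g$ can be summed over $P$. By the bound on $g$, this suffices. Below, "polynomial" refers to $b$ and the input length.

*Choosing coordinates.* Let $\Delta$ consist of the unit vectors and the nonzero differences of columns of $A$. For $z\in\Delta$ put $\lambda_z=\sum_p\Pr[X_p-X_p'=z]$, where $X'_p$ is an independent copy of $X_p$. These numbers are computed exactly, group by group. Scan $\Delta$ in order of decreasing $\lambda_z$ and greedily select a basis $z_1,\dots,z_\nu$ of $\mathbb R^\nu$. Let $\xi_1,\dots,\xi_\nu$ be the coordinate functionals of this basis, and let $\Lambda_0$ be the lattice it generates. Since $\nu$ is fixed, the coefficients of the $\xi_j$ and the index of $\Lambda_0$ in $\mathbb Z^\nu$ are polynomially bounded.

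By the greedy rule, $\xi_j(z)\ne0$ implies $\lambda_z\le\lambda_{z_j}$. Put $s_j=\max\{1,\lfloor\lambda_{z_j}^{1/2}\rfloor\}$. Then
$$\operatorname{Var}\xi_j(X)=\tfrac12\sum_{z\in\Delta}\lambda_z\,\xi_j(z)^2$$
is at most a polynomial times $s_j^2$. By Bernstein's inequality, we can choose a polynomially bounded integer $\rho$ so that, with $W_j=\rho s_j$, the vector $X$ lies in
$$Q=\{v\in\mathbb Z^\nu:\ -W_j/2\le\xi_j(v-E[X])<W_j/2\ \text{ for all }j\}$$
with probability at least $1-2^{-b}$.

*Fourier expansion.* The set $Q$ contains one representative of each class modulo the lattice $\Lambda$ generated by the $W_jz_j$. Write $\chi(\theta)=E[e^{2\pi\mathrm i\,\theta\cdot X}]$, and let $\Lambda^*$ be the dual lattice. For $v\in Q$,
$$\Pr[X\equiv v\bmod\Lambda]=\frac1{|Q|}\sum_{\theta\in\Lambda^*/\mathbb Z^\nu}\chi(\theta)\,e^{-2\pi\mathrm i\,\theta\cdot v}. \tag{4}$$
Extended by zero outside $Q$, this function is within $2\cdot2^{-b}$ of the law of $X$ in $\ell_1$.

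Each frequency is uniquely of the form $\theta=\theta_0+\sum_j(\gamma_j/W_j)\xi_j$, with $\theta_0\in\Lambda_0^*/\mathbb Z^\nu$ and integers $-W_j/2\le\gamma_j<W_j/2$. The distance from $\theta\cdot z_j$ to the nearest integer is $|\gamma_j|/W_j$. Since $1-\cos2\pi s\ge8s^2$ for $|s|\le1/2$,
$$|\chi(\theta)|^2=\prod_pE\big[\cos 2\pi\theta\cdot(X_p-X_p')\big]\le\exp\Big(-8\sum_j\lambda_{z_j}\gamma_j^2/W_j^2\Big).$$
Choose a polynomially bounded integer $\ell\ge1$ with $|Q|e^{-4\ell^2}\le2^{-b}$. If some $|\gamma_j|>\rho\ell$, then $s_j>1$, so $\lambda_{z_j}\ge s_j^2$ and $|\chi(\theta)|\le e^{-4\ell^2}$. Deleting all such frequencies changes (4) by at most $2^{-b}$ in $\ell_1$.

Polynomially many frequencies remain. For each, $\chi(\theta)$ is a product of powers of numbers in the unit disc, one power per group. Repeated squaring computes it to any polynomial number of bits in polynomial time.

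*Summation.* On a coset of $\Lambda_0$, each remaining exponential in (4) is a constant of modulus one times
$$\exp\Big(-2\pi\mathrm i\sum_j\gamma_j\,\xi_j(v-E[X])/W_j\Big).$$
On $Q$ the exponent has modulus at most $\pi\nu\rho\ell$. A Taylor polynomial of polynomial degree therefore approximates it to any polynomial number of bits. Taking real parts and rounding coefficients, we obtain a rational polynomial $\psi$ for each of the polynomially many cosets, at a further total $\ell_1$ cost of at most $2^{-b}$.

It remains to sum $g\psi$ over the points of each coset in $Q\cap P$. After an affine change of variables this is a sum over the integer points of a rational polytope, since strict rational inequalities on integer points can be replaced by weak ones. The cited result computes it in polynomial time. The last assertion of the theorem now follows from Theorem 4.4. □

## 6 Optimality of the Support Bound

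We now take one player per type and show that the bound $N$ is attained. The first step of the argument is familiar from zero-sum polymatrix games [Cai *et al.*, 2016].

**Theorem 6.1.** *Let $n\ge4$ and $m\ge2$, with $n(m-1)$ even. There is a polymatrix game with $n$ players, $m$ actions each and integer utilities in which every CE has at least $nm(m-1)$ pure profiles in its support.*

*Proof.* In this proof write $d=m-1$. We need a rational skew-symmetric $nd\times nd$ matrix $A$, divided into $d\times d$ blocks $A_{pq}$ with $A_{pp}=0$, such that

(a) $A$ is invertible, and

(b) the only block-diagonal matrices $M$ for which $MA$ is skew-symmetric are the multiples of the identity.

Each condition says that a linear map depending polynomially on $A$ has the largest possible rank. So it suffices to satisfy them separately, and a generic rational $A$ then satisfies both.

For (a), match coordinate $a\le nd/2$ with coordinate $a+nd/2$, which lies in another block, and put opposite entries $\pm1$ on the matched pairs.

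For (b), skew-symmetry of $MA$ means $M_pA_{pq}=A_{pq}M_q^T$ for all $p,q$. Take $A_{1q}=I$ for all $q\ge2$, take $A_{23}=I$, and let $A_{24}$ be a nilpotent Jordan block. The first choice gives $M_q=M_1^T$, and the second makes $M_1$ symmetric. The third makes $M_1$ commute with the Jordan block, so it is triangular with constant diagonal. Hence $M$ is a multiple of the identity.

Number the actions $0,\dots,d$. Let $z(0)=0$, and let $z(1),\dots,z(d)$ be the unit vectors of $\mathbb R^d$. For a profile $s$ write $z_p=z(s_p)$ and $z=(z_1,\dots,z_n)$. Let $\pi$ be a rational, fully mixed product distribution, to be chosen later, and put $\bar z=E_\pi[z]$. Player $p$ receives
$$u_p=(z_p-\bar z_p)^Tw_p,\qquad\text{where } w_p=(A(z-\bar z))_p.$$
The vector $w_p$ does not depend on $s_p$. This is a polymatrix game, and $\sum_pu_p=0$ by skew-symmetry.

Take any CE, and let $E$ denote expectation under it. Then
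$$E[u_p]=\sum_{i,j}\pi_p(j)\;E\big[\mathbf 1[s_p=i]\,(z(i)-z(j))^Tw_p\big].$$
Each expectation on the right is nonnegative by the incentive constraints, and each $\pi_p(j)$ is positive. Since the utilities sum to zero, all these expectations vanish. For fixed $i$ the vectors $z(i)-z(j)$ span $\mathbb R^d$, so
$$E\big[\mathbf 1[s_p=i]\,w_p\big]=0\quad\text{for all }p,i. \tag{5}$$
Summing (5) over $i$ and using (a) gives $E[z]=\bar z$. Then (5) gives $E[z_p(Az)_p^T]=\bar z_p(A\bar z)_p^T$, which is also the value under $\pi$.

So every CE agrees with $\pi$ on the expectation of every function in the space $V$ spanned by the constant $1$, the coordinates of $z$, and the functions $z^TMAz$ with $M$ block diagonal. This space does not depend on $\pi$.

The functions $1$, $z_{pi}$ and $z_{pi}z_{qj}$ with $p<q$ are linearly independent on the set of profiles. The diagonal blocks of $MA$ vanish, so $z^TMAz$ is a combination of the functions $z_{pi}z_{qj}$, and it is zero exactly when $MA$ is skew-symmetric. By (b),
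$$\dim V=1+nd+(nd^2-1)=nm(m-1).$$

For each set $T$ of fewer than $\dim V$ profiles, choose a nonzero $f_T\in V$ that vanishes on $T$. By independence, $E_\pi[f_T]$ is obtained by substituting $\bar z$ for $z$ in $f_T$, so it is a nonzero polynomial in $\bar z$. There are finitely many sets $T$, so we can choose a rational, fully mixed $\pi$ at which none of these polynomials vanishes. A CE supported in $T$ would give $0=E[f_T]=E_\pi[f_T]\ne0$, a contradiction. Scaling the utilities makes them integers. □

## 7 Conclusion

Exact correlated equilibria remain computable in polynomial time when the number of players is exponential, as long as there are few types and actions and the grouped expectation property holds. The new step is that the players who are still randomizing smooth the conditional expectation enough for half of a population to be treated after a short search. The resulting support bound is optimal for the parameters of Theorem 6.1.

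We have not optimized the polynomial in the running time. We also leave open the exact worst-case support for three players, for odd $n(m-1)$, and for types with large populations.
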